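\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tt}{\mathsf{T}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Om}{\mathbf{O}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Ym}{\mathbf{Y}}
\newcommand{\Zm}{\mathbf{Z}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exact Ergodic Performance and Learning Requirements\\ for Stealth Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stealth attacks built from the sample covariance matrix of $K$ real Gaussian state vectors are studied for a known Jacobian matrix. Sun, Esnaola, Tulino, and Poor gave an upper bound on the ergodic performance of these attacks. We replace the bound by an identity: for every $K\ge2$, state covariance, and noise level, the performance is a double integral of elementary functions. The identity yields a closed form with error at most $3/(\nu-2)$ whenever $\nu>2$, where $\nu$ is an explicit number of residual degrees of freedom. One more explicit term reduces the error to $O(\nu^{-2})$ for $\nu\ge3$, uniformly in the dimension, the covariance, and the signal-to-noise ratio. If the effective dimension is at least one, this determines the number of samples needed to come within $\varepsilon\le1$ nats of the optimal attack, up to an absolute additive constant.
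\end{abstract}

\noindent\textbf{Keywords:} stealth attacks, data injection attacks, Wishart matrices, sample complexity

\section{Introduction}

State estimation in power systems is vulnerable to the injection of false measurements \cite{liu}. The stealth attacks of \cite{sun17,sun20} balance the information that the operator retains against the detectability of the attack. They require the covariance of the state, which in practice has to be learned. Sun, Esnaola, Tulino, and Poor \cite{sun19} bounded the performance of the learned attack, averaged over the training data; see also \cite{chapter}. They later characterized this average with asymptotic random matrix tools \cite{sun23}.

The problem amounts to evaluating $\EE\log|\Id+\mathbf W|$ for a \emph{real} Wishart matrix $\mathbf W$ with arbitrary covariance. For complex matrices exact expressions are known \cite{chiani,alfano}, and the deterministic equivalent of \cite{hln} has an error of order $1/K$ when the dimensions grow proportionally at a fixed signal-to-noise ratio (SNR) \cite{hklnp}. Neither result carries over to real data. In the real case the deterministic equivalent has a bias of order one, whose asymptotic form is known \cite{bs,hkns,zs}. The closest exact result is that of Recher, Kieburg, Guhr, and Zirnbauer \cite{recher}. They use supersymmetry to write the eigenvalue density as a twofold integral, which leaves three integrations for the log-determinant.

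In this paper, we obtain three results for real Gaussian training data and a known Jacobian matrix. Theorem~\ref{th:exact} gives the expected log-determinant exactly, as a double integral, for every $K\ge2$. Theorem~\ref{th:closed} gives closed-form upper and lower bounds on the ergodic performance when the residual degrees of freedom $\nu$ exceed two. Their gap is of order $1/\nu$, with an explicit constant that does not depend on the system. The leading terms are the known deterministic equivalent and bias; the contribution is the uniform error bound and the next term of the expansion. Theorem~\ref{th:samples} gives the required training set size up to a bounded number of samples, for tolerances up to one nat and effective dimension at least one.

\section{System Model}

\subsection{State Estimation and Attack Detection}

We work in the model of \cite{sun19}. The operator observes $Y^M=\Hm X^N+Z^M$, where $\Hm\in\mathbb R^{M\times N}$ is the Jacobian matrix. The state $X^N\sim\Nc(\mathbf 0,\Sig_{XX})$ and the noise $Z^M\sim\Nc(\mathbf 0,\sigma^2\Id_M)$ are independent, and $\sigma^2>0$. The measurements therefore have covariance $\Sig_{YY}=\Hm\Sig_{XX}\Hm^\Tt+\sigma^2\Id_M$. Under attack the operator receives $Y_A^M=Y^M+A^M$, with an independent $A^M\sim\Nc(\mathbf 0,\Sig_{AA})$, and tries to distinguish the two distributions with a likelihood ratio test.

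\subsection{Information-Theoretic Attacks}

The cost of an attack is the sum of the mutual information $I(X^N;Y_A^M)$ and the divergence $D(P_{Y_A^M}\|P_{Y^M})$, which governs detection. In nats it equals
\begin{equation}
f(\Sig_{AA})=\tfrac12\left[\tr(\Sig_{YY}^{-1}\Sig_{AA})-\log|\Sig_{AA}+\sigma^2\Id_M|+\log|\Sig_{YY}|\right],
\end{equation}
and it is minimized by $\Sig^\star_{AA}=\Hm\Sig_{XX}\Hm^\Tt$ \cite{sun17,sun20}.

\section{Learning Attack Construction}

The attacker knows $\Hm$ and has $K\ge2$ independent samples of the state. Put $n=K-1$. The centered sample covariance matrix has the real Wishart law $\Sm_{XX}\sim\frac1nW_N(n,\Sig_{XX})$, and the learned attack uses $\Sig_{\tilde A\tilde A}=\Hm\Sm_{XX}\Hm^\Tt$. Its ergodic performance is $\EE[f(\Sig_{\tilde A\tilde A})]$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the nonzero eigenvalues of $\Sig^\star_{AA}$, and put $\beta_i=\lambda_i/\sigma^2$ and $b_i=\beta_i/n$. Keeping the $b_i$ fixed, define for $m\ge1$
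\begin{equation}
\Am_m=\Id_m+\sum_{i=1}^pb_i\zv_i\zv_i^\Tt,\qquad G_m=\EE\log|\Am_m|,
\end{equation}
where the $\zv_i$ are independent $\Nc(\mathbf0,\Id_m)$ vectors, and let $G_0=0$. Diagonalizing $\Sig^\star_{AA}$ and using Sylvester's determinant identity gives
\[
\EE\log|\Sig_{\tilde A\tilde A}+\sigma^2\Id_M|=2M\log\sigma+G_n .
\]
Since $\EE[\Sig_{\tilde A\tilde A}]=\Sig^\star_{AA}$, the excess cost of learning is
\begin{equation}\label{eq:excess}
\Delta(K):=\EE[f(\Sig_{\tilde A\tilde A})]-f(\Sig^\star_{AA})=\frac12\Big(\sum_{i=1}^p\log(1+\beta_i)-G_n\Big),
\end{equation}
where $f(\Sig^\star_{AA})=\frac12\sum_i\beta_i/(1+\beta_i)$. Theorems 1 and 2 of \cite{sun19} are a lower bound on $G_n$ for $n\ge p$ and the resulting upper bound on the ergodic performance.

\section{Characterization of the Ergodic Attack Performance}

Throughout, $\psi$ is the digamma function, $\gamma$ is Euler's constant, and $[u^j]$ extracts a Taylor coefficient at $u=0$. Integrals without limits are over $\mathbb R$. Unless stated otherwise, the constants in $O(\cdot)$ are absolute.

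\subsection{Auxiliary Results in Random Matrix Theory}

For $m\ge0$, define
\begin{gather}
\Phi(u)=e^u\prod_{i=1}^p(1+b_iu)=\sum_{j\ge0}\phi_ju^j,\qquad L_m(y)=\log\Phi(e^y)-my,\qquad w_m=e^{-L_m/2},\\
F_m(y)=1-\sum_{j<m}\phi_je^{-L_j(y)},\qquad q_m=F_m'.
\end{gather}
The function $F_m$ is known from the complex case, where it is the distribution function of the logarithm of the output signal-to-interference-plus-noise ratio of an optimum combiner \cite{gao}. Put also
\[
\mu(u)=\frac{u\Phi'(u)}{\Phi(u)},\qquad e_r(u)=\frac{\mu(r)-\mu(u)}{r-u}=1+\sum_{i=1}^p\frac{b_i}{(1+b_ir)(1+b_iu)} .
\]

\begin{lemma}\label{lem:density}
Let $m\ge1$ and $h_m(r)=[u^{m-1}]\Phi(u)e_r(u)$. Then $q_m(y)=e^{-L_m(y)}h_m(e^y)$. Moreover, $q_m$ is a convex combination of the probability densities proportional to $e^{-L_m(y)}/(1+be^y)$, with $b\in\{0,b_1,\dots,b_p\}$.
\end{lemma}

\begin{proof}
Let $r=e^y$. Expanding $\Phi(u)e_r(u)=(\mu(r)\Phi(u)-u\Phi'(u))/(r-u)$ in $u$ gives $h_m(r)=\sum_{j<m}(\mu(r)-j)\phi_jr^{j-m}$. Since $L_j'(y)=\mu(r)-j$, the first claim follows. The series $\Phi(u)$ and $\Phi(u)/(1+b_iu)$ have positive coefficients, so $h_m(r)$ is a nonnegative combination of $1$ and the functions $1/(1+b_ir)$. Finally, $F_m(-\infty)=0$ and $F_m(\infty)=1$.
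\end{proof}

For $m\ge1$, let
\begin{equation}\label{eq:a}
\tau_m=\int y\,q_m(y)\,dy,\qquad a_m(v)=\int q_m(y)\frac{w_m(y+2v)}{w_m(y)}\,dy .
\end{equation}
The function $h_m$ is bounded, and $w_m$ and its derivatives decay at least exponentially at $\pm\infty$. Hence $a_m$ is smooth and decays exponentially, and $a_m(0)=1$. These bounds also justify the integrations by parts and changes of the order of integration in Lemma~\ref{lem:two} and Theorem~\ref{th:exact}.

The proof of the next lemma uses two auxiliary Gaussian vectors, as in the commuting part of the supersymmetry method \cite{recher}. It evaluates an expected determinant by counting matchings, as in \cite{godsil}.

\begin{lemma}\label{lem:two}
For every $m\ge1$,
\begin{equation}\label{eq:two}
G_{m+1}-G_{m-1}=2\psi(m)-2\tau_m-\int_0^\infty[a_m(v)-a_m(-v)]\,dv .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Am=\Am_{m+1}$, and let $\Zm$ be an independent $(m+1)\times2$ standard Gaussian matrix. We use two classical facts \cite[Sec.~3.2]{muirhead}. The determinant $|\Zm^\Tt\Zm|$ is a product of independent $\chi^2_{m+1}$ and $\chi^2_m$ variables, so that $\EE\log|\Zm^\Tt\Zm|=2\psi(m)$ by the duplication formula. The eigenvalues $r>s$ of $\Zm^\Tt\Zm$ have density
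\begin{equation}\label{eq:white}
\frac{(r-s)(rs)^{(m-2)/2}e^{-(r+s)/2}}{4\,(m-1)!}.
\end{equation}
Put $\Vm=\Am^{-1/2}\Zm$, and from now on let $r>s$ be the eigenvalues of $\Vm^\Tt\Vm$. We compute $\EE\log(rs)$ in two ways.

First, write $\Zm=\Om(\Zm^\Tt\Zm)^{1/2}$ with $\Om^\Tt\Om=\Id_2$. Then $rs=|\Zm^\Tt\Zm|\,|\Om^\Tt\Am^{-1}\Om|$. By the orthogonal invariance of $\Am$, the last factor is distributed as a principal $2\times2$ minor of $\Am^{-1}$. That minor equals the complementary minor of $\Am$ divided by $|\Am|$, so
\begin{equation}\label{eq:first}
\EE\log(rs)=2\psi(m)+G_{m-1}-G_{m+1}.
\end{equation}

Second, the density of $\Vm$ relative to that of $\Zm$ is $\EE[\,|\Am|\exp(-\frac12\sum_ib_i\|\Vm^\Tt\zv_i\|^2)]$, with the expectation taken over the $\zv_i$. It depends only on $(r,s)$, so we may take $\Vm\Vm^\Tt=\operatorname{diag}(r,s,0,\dots,0)$. Absorbing the exponential into the Gaussian law turns it into
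\[
\prod_i[(1+b_ir)(1+b_is)]^{-1/2}\;\EE|\Id_{m+1}+\Ym^\Tt\Ym| .
\]
Here $\Ym$ is a $p\times(m+1)$ matrix with independent centered Gaussian entries. In row $i$, their variances are $b_i/(1+b_ir)$ in the first column, $b_i/(1+b_is)$ in the second, and $b_i$ in the others.

By the Cauchy--Binet formula, $|\Id+\Ym^\Tt\Ym|$ is the sum of the squares of all minors of $\Ym$. Its expectation is therefore the sum, over all partial matchings of rows with columns, of the product of the matched variances. If the first two columns leave a set $\mathcal I$ of rows free, the other $m-1$ columns contribute $(m-1)!\,[u^{m-1}]e^u\prod_{i\in\mathcal I}(1+b_iu)$. Summing over the choices for the first two columns gives
\[
\EE|\Id+\Ym^\Tt\Ym|=(m-1)!\,[u^{m-1}]\Phi C,\qquad
C=e_re_s-\sum_i\frac{b_i^2}{(1+b_ir)(1+b_is)(1+b_iu)^2},
\]
where the subtracted sum prevents both columns from using the same row.

Let $d=e_r-e_s$. Direct differentiation in $u$ shows that $(ud)'=(r-s)(C-e_re_s)$. Using $m[u^{m-1}]\Phi d=[u^{m-1}](u\Phi d)'$, we obtain
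\begin{align*}
(\mu(r)-m)h_m(s)-(\mu(s)-m)h_m(r)
&=[u^{m-1}]\Phi\big\{\mu(r)e_s-\mu(s)e_r+\mu(u)d+(ud)'\big\}\\
&=[u^{m-1}]\Phi\big\{(r-s)e_re_s+(ud)'\big\}\\
&=(r-s)[u^{m-1}]\Phi C .
\end{align*}
Write $w=w_m$ and $g=q_m/w_m$. Multiplying \eqref{eq:white} by the relative density and using Lemma~\ref{lem:density}, we find that $(x,y)=(\log r,\log s)$ has density
\[
\tfrac12\big[g(x)w'(y)-w'(x)g(y)\big],\qquad x>y .
\]
Integrating each $w'$ by parts gives
\[
\EE\log(rs)=2\tau_m+\frac12\int g(y)\Big(\int_y^\infty w-\int_{-\infty}^yw\Big)dy
=2\tau_m+\int_0^\infty[a_m(v)-a_m(-v)]\,dv .
\]
Comparison with \eqref{eq:first} proves the lemma.
\end{proof}

\subsection{Auxiliary Results on Laplace Integrals}

Let $t\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:t}
t+\frac1n\sum_{i=1}^p\theta_i=1,\qquad \theta_i=\frac{\beta_it}{1+\beta_it},
\end{equation}
and define
\begin{equation}\label{eq:nu}
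\nu=n-\sum_i\theta_i^2,\qquad
\kappa=1-\frac2\nu\sum_i\theta_i^2(1-\theta_i),\qquad
\zeta=\frac1\nu\sum_i\theta_i^2(1-\theta_i)^2 .
\end{equation}
We call $\nu$ the number of residual degrees of freedom. It satisfies $\max\{n-p,\,nt\}\le\nu\le n$.

The convex function $L_n$ is minimized at $y_*=\log(nt)$. Put $y=y_*+x$ and $\ell(x)=L_n(y)-L_n(y_*)$. Then
\[
\ell''(x)=e^y+\sum_i\omega_i(x),\qquad \omega_i(x)=\frac{b_ie^y}{(1+b_ie^y)^2}\le\frac14,\qquad \ell''(0)=\nu .
\]
Let $k=\ell'''/\ell''$. Each summand of $\ell''$ has a logarithmic derivative $c\in[-1,1]$, and its second derivative is $(3c^2-1)/2$ times the summand. Thus $k$ is a weighted mean of the values $c$, and $k'+k^2$ is the same mean of the values $(3c^2-1)/2$. It follows that
\begin{equation}\label{eq:k}
|k|\le1,\qquad|k'|\le1,\qquad k'+k^2=1-\frac{6}{\ell''}\sum_i\omega_i^2 .
\end{equation}
In particular, $k(0)=\kappa$, $k'(0)=1-6\zeta-\kappa^2$, and $\nu e^{-|x|}\le\ell''(x)\le\nu e^{|x|}$. Every higher derivative of a summand is the summand times a polynomial in $c$, so each derivative of $k$ is bounded by an absolute constant.

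Now fix $b\ge0$, and put $\eta(x)=be^y/(1+be^y)$ and $\eta_0=\eta(0)$. Let $T$ be a random variable with density proportional to $e^{-\ell(x)}(1-\eta(x))$.

\begin{lemma}\label{lem:outer}
Let $Q=\EE[\ell(T)+\frac12\log(\ell''(T)/\nu)]-\frac12$. If $\nu>2$, then
\begin{equation}\label{eq:outer1}
\EE\frac1{\ell''(T)}\le\frac2{\nu-2},\qquad |Q|\le\frac{203}{48(\nu-2)} .
\end{equation}
If $\nu\ge18$, then $\EE[T]=O(1/\nu)$, $\EE[|T|^je^{2|T|}]=O(\nu^{-j/2})$ for $0\le j\le5$, and
\begin{equation}\label{eq:outer2}
Q=\frac1\nu\Big(\frac{k'(0)}8-\frac{\kappa^2}6+\eta_0^2-\frac{\eta_0}2\Big)+O(\nu^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
The density of $T$ decays like $e^{nx}$ on the left, where $n>2$, and faster than any exponential on the right. For each test function $g$ used below, integration by parts therefore gives
\begin{equation}\label{eq:stein}
\EE[g'(T)]=\EE[g(T)(\ell'(T)+\eta(T))].
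\end{equation}
The bounds on $\ell''$ imply $1-e^{-x}\le\ell'(x)/\nu\le e^x-1$ for all $x$. Taking $g=e^{x}$ and $g=e^{-x}$ in \eqref{eq:stein} yields $\EE e^T\le\nu/(\nu-1)$ and $\EE e^{-T}\le\nu/(\nu-2)$. This proves the first bound in \eqref{eq:outer1}. Since $\pm x\le e^{\pm x}-1$ and $x^2\le e^x+e^{-x}-2$, it also gives
\begin{equation}\label{eq:mom}
|\EE T|\le\frac2{\nu-2},\qquad \EE T^2\le\frac3{\nu-2}.
\end{equation}
Let $\chi=\ell/\ell'$, with $\chi(0)=0$. Taking $g=\chi$ in \eqref{eq:stein} shows that
\[
Q=\EE[B(T)],\qquad B=\chi'-\tfrac12-\eta\chi+\tfrac12\log(\ell''/\nu).
\]

We estimate $B$ pointwise. Let $\langle\cdot\rangle_1$ denote the average over $u\in[0,1]$ with weight $\ell''(xu)$. Taylor's formula gives $\chi(x)=x(1-\langle u\rangle_1)$. Integration by parts gives $\langle 2u-1\rangle_1=x\langle u(1-u)k(xu)\rangle_1$. Hence
\begin{equation}\label{eq:chi}
|\chi(x)-x/2|\le x^2/8 .
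\end{equation}
Next, $(\ell\ell''-\ell'^2/2)'=\chi k\,\ell'\ell''$, and therefore
\[
\chi'(x)=\tfrac12-\tfrac12\langle(\chi k)(xu)\rangle_2 ,
\]
where $\langle\cdot\rangle_2$ is the average with weight $|(\ell'\ell'')(xu)|$. This weight is proportional to $uW(xu)$, where $W(z)=\ell''(z)\int_0^1\ell''(zs)\,ds$ satisfies $|W'/W|\le2$. Integration by parts gives $\langle3u-2\rangle_2=x\langle u(1-u)(W'/W)(xu)\rangle_2$, so $|\langle u\rangle_2-\frac23|\le|x|/6$. By \eqref{eq:k} and \eqref{eq:chi}, $|\chi(z)k(z)-\kappa z/2|\le5z^2/8$. Consequently,
\[
|\chi'(x)-\tfrac12+\kappa x/6|\le\big(\tfrac5{16}+\tfrac1{24}\big)x^2=\tfrac{17}{48}x^2 .
\]
Since $0\le\eta'\le\frac14$, we also have $|\eta\chi-\eta_0x/2|\le x^2/4$, while \eqref{eq:k} gives $|\frac12\log(\ell''/\nu)-\kappa x/2|\le x^2/4$. Altogether,
\[
|B(x)-(\kappa/3-\eta_0/2)x|\le\tfrac{41}{48}x^2 .
\]
With \eqref{eq:mom}, this gives $(\nu-2)|Q|\le\frac56\cdot2+\frac{41}{48}\cdot3=\frac{203}{48}$.

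Now let $\nu\ge18$. We have $\ell(x)\ge\frac\nu3\min\{x^2,|x|\}$ everywhere and $\ell(x)\le\nu x^2$ on $[-1,1]$. Moreover, $(1-\eta(x))/(1-\eta_0)$ lies between $e^{-|x|}$ and $e^{|x|}$. These inequalities give the stated bounds on the absolute moments. Insert $g=x^2$, $g=x$, and $g=1$ in \eqref{eq:stein}, in this order, and expand $\ell'$ and $\eta$ at zero. Using \eqref{eq:mom}, we obtain in turn
\[
\EE T^3=O(\nu^{-2}),\qquad \EE T^2=\frac1\nu+O(\nu^{-2}),\qquad \EE T=-\frac{\eta_0+\kappa/2}\nu+O(\nu^{-2}).
\]
Each derivative of $\langle u\rangle_1$ in $x$ is bounded, because those of $k$ are. Its expansion is $\langle u\rangle_1=\frac12+\kappa x/12+k'(0)x^2/24+O(|x|^3)$. Hence
\[
B(x)=\Big(\frac\kappa3-\frac{\eta_0}2\Big)x+\Big(\frac{k'(0)}8-\frac{\eta_0(1-\eta_0)}2+\frac{\eta_0\kappa}{12}\Big)x^2+B_3x^3+O(x^4+|x|^5),
\]
with a constant $B_3=O(1)$. Taking expectations proves \eqref{eq:outer2}.
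\end{proof}

\begin{lemma}\label{lem:inner}
Fix $x$, and write $D=\ell''(x)$, $\eta=\eta(x)$, $\omega=\eta(1-\eta)$, and $\omega_i=\omega_i(x)$. Define
\[
\Psi(x,z)=\frac{e^{-ze^y}}{1+2\omega z}\prod_i(1+2\omega_iz)^{-1/2},\qquad
\rho(x)=\int_0^\infty\frac{1-(1+\eta z)\Psi(x,z)}{z(z+2)}\,dz .
\]
Then $|\rho(x)-\frac12\log(2e^\gamma D)|\le1/(2D)$, and
\begin{equation}\label{eq:inner}
\rho(x)=\frac12\log(2e^\gamma D)+\frac1D\Big(\frac14+\frac\eta2-\eta^2-\frac1{2D}\sum_i\omega_i^2\Big)+O(D^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $S=D+2\omega$. Write $\rho=\rho_1-\eta\rho_2$, where
\[
\rho_1=\int_0^\infty\frac{1-\Psi}{z(z+2)}\,dz,\qquad \rho_2=\int_0^\infty\frac{\Psi}{z+2}\,dz .
\]
Since $\omega,\omega_i\le\frac14$, concavity of the logarithm gives $e^{-Sz}\le\Psi\le(1+z/2)^{-2S}$. The corresponding integrals are
\begin{align}
\int_0^\infty\frac{1-e^{-Sz}}{z(z+2)}\,dz&=\frac12\log(2e^\gamma S)+\frac12\int_0^\infty\frac{e^{-Sz}}{z+2}\,dz,\label{eq:expint}\\
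\int_0^\infty\frac{1-(1+z/2)^{-2S}}{z(z+2)}\,dz&=\frac{\psi(2S+1)+\gamma}2\ge\frac12\log(2e^\gamma S).\nonumber
\end{align}
The first follows from partial fractions, and the second from the substitution $u=1/(1+z/2)$. Hence $0\le\rho_1-\frac12\log(2e^\gamma S)\le1/(4S)$ and $0\le\rho_2\le1/(2S)$. Together with $0\le\log(S/D)\le1/(2D)$, this proves the first claim. It also proves \eqref{eq:inner} when $D\le1$.

Let $D>1$ and $P=2\omega^2+\sum_i\omega_i^2\le S/4$. The range $z>1$ contributes an exponentially small amount in $S$ to $\rho_2$ and to the difference between $\rho_1$ and \eqref{eq:expint}. For $z\le1$, we have $0\le\log\Psi+Sz\le Pz^2$ and $\log\Psi+Sz=Pz^2+O(Sz^3)$. Thus
\[
\Psi=e^{-Sz}(1+Pz^2)+O\big((Sz^3+S^2z^4)e^{-Sz/2}\big).
\]
Integration gives
\[
\rho_1=\frac12\log(2e^\gamma S)+\frac1{4S}-\frac P{2S^2}+O(S^{-2}),\qquad \rho_2=\frac1{2S}+O(S^{-2}).
\]
Substituting $S=D+2\eta(1-\eta)$ proves \eqref{eq:inner}.
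\end{proof}

\subsection{Main Results}

The first theorem replaces the inequality in \cite[Theorem 1]{sun19} by an identity. Through \eqref{eq:excess}, it gives the ergodic attack performance exactly.

\begin{theorem}\label{th:exact}
For every $n=K-1\ge1$ and every $\beta_1,\dots,\beta_p>0$,
\begin{equation}\label{eq:exact}
G_n=\int q_n(y)L_n(y)\,dy+\int_0^\infty\frac{2-a_n(v)-a_n(-v)}{2\sinh v}\,dv-c_n,
\end{equation}
where $a_n$ is the single integral in \eqref{eq:a} and $c_n=n-n\psi(n)+\frac12\psi(\frac{n+1}2)-\frac12\psi(\frac12)$.
\end{theorem}

\begin{proof}
For $m\ge1$, let $J_m$ and $R_m$ be the two integrals in \eqref{eq:exact} with $m$ in place of $n$. Set $J_0=1$, $R_0=0$, and $a_0\equiv1$. We show that $G_m-J_m-R_m$ does not depend on $b_1,\dots,b_p\ge0$.

For $m\ge0$ we have $F_m-F_{m+1}=\phi_mw_m^2$, and hence
\begin{equation}\label{eq:step}
q_{m+1}=q_m-\phi_m(e^{-L_m})'=q_m-2\phi_mw_mw_m',\qquad q_0=0 .
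\end{equation}
The integral $\int(e^{-L_m})'L_m$ equals $0$ for $m\ge1$ and $-1$ for $m=0$. Since $L_{m+1}=L_m-y$, it follows that
\begin{equation}\label{eq:J}
J_{m+1}=J_m-\tau_{m+1},\qquad m\ge0 .
\end{equation}
Inserting \eqref{eq:step} in \eqref{eq:a} gives
\begin{equation}\label{eq:arec}
e^{-v}a_{m+1}(v)=a_m(v)-\delta_m(v),\qquad \delta_m(v)=\mathbf 1_{\{m=0\}}+2\phi_m\int w_m'(y)w_m(y+2v)\,dy .
\end{equation}
Each $\delta_m$ is odd, by integration by parts; for $m=0$, use $w_0(-\infty)=\phi_0=1$. Let $a_m^+$ and $a_m^-$ be the even and odd parts of $a_m$. For $m\ge1$, \eqref{eq:arec} at the indices $m$ and $m-1$ yields
\[
a_{m+1}^+=a_m^+\cosh v+(a_m^--\delta_m)\sinh v,\qquad a_{m-1}^+=a_m^+\cosh v-a_m^-\sinh v .
\]
Therefore $R_{m+1}-R_{m-1}=\int_0^\infty(\delta_m-2a_m^-)\,dv$. Moreover,
\[
\int_0^\infty\delta_m\,dv=\phi_m\int w_m'(y)\int_y^\infty w_m(x)\,dx\,dy=\phi_m\int w_m^2=\int(F_m-F_{m+1})=\tau_{m+1}-\tau_m .
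\]
Combining this with \eqref{eq:J} and Lemma~\ref{lem:two}, we obtain for $m\ge1$
\[
(J_{m+1}+R_{m+1})-(J_{m-1}+R_{m-1})=-2\tau_m-2\int_0^\infty a_m^-\,dv=G_{m+1}-G_{m-1}-2\psi(m).
\]

It remains to check $m=0$, which is immediate, and $m=1$. By \eqref{eq:J}, $J_1=1-\int(w_0^2-\mathbf 1_{\{y<0\}})\,dy$. By \eqref{eq:arec}, $a_1^+=\cosh v-\delta_0\sinh v$, so
\[
R_1=\int_0^\infty\big(1-\tanh\tfrac v2\big)dv-\int_0^\infty(1-\delta_0)\,dv=2\log2-\int w_0(1-w_0)\,dy .
\]
Thus $J_1+R_1=1+2\log2+\int(\mathbf 1_{\{y<0\}}-w_0)\,dy$. Frullani's formula $\log A=\int_0^\infty(e^{-r/2}-e^{-rA/2})\,dr/r$ gives $G_1=\int(e^{-e^y/2}-w_0)\,dy$. The difference of these two expressions does not depend on the $b_i$.

To identify the constant, set all $b_i=0$. Then $G_n=0$, and $q_n$ is the density of the logarithm of a Gamma$(n,1)$ variable. Hence $J_n=n-n\psi(n)$ and $a_n(v)=(\cosh v)^{-n}$. The substitution $u=1/\cosh v$ gives
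\[
R_n=\int_0^1\frac{1-u^n}{1-u^2}\,du=\tfrac12\psi\big(\tfrac{n+1}2\big)-\tfrac12\psi\big(\tfrac12\big).
\]
Thus $J_n+R_n=c_n$, which completes the proof.
\end{proof}

The coefficients $\phi_0,\dots,\phi_{n-1}$ take $O(np)$ operations to compute. After that, each value of the integrands takes $O(n+p)$ operations. The formula allows repeated eigenvalues and $K\le p$.

The next theorem removes the integrals. With $t$, $\nu$, $\kappa$, and $\zeta$ as in \eqref{eq:t} and \eqref{eq:nu}, define
\begin{align}
\Delta_0(K)&=\frac12\sum_{i=1}^p\log\frac{1+\beta_i}{1+\beta_it}-\frac n2(t-1-\log t)-\frac14\log\frac\nu n,\\
\Ec(K)&=\frac{9-7\kappa^2-30\zeta}{48\nu}-\frac1{24n}.
\end{align}

\begin{theorem}\label{th:closed}
If $\nu>2$, and in particular if $K\ge p+4$, the ergodic attack performance satisfies
\begin{equation}\label{eq:closed1}
\Big|\EE[f(\Sig_{\tilde A\tilde A})]-f(\Sig^\star_{AA})-\Delta_0(K)\Big|\le\frac3{\nu-2}.
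\end{equation}
If $\nu\ge3$, then
\begin{equation}\label{eq:closed2}
\Delta(K)=\Delta_0(K)-\Ec(K)+O(\nu^{-2}),
\end{equation}
with an absolute constant.
\end{theorem}

\begin{proof}
The quantity $J_n+R_n$ is affine in $q_n$. By Lemma~\ref{lem:density}, it therefore suffices to estimate it with $q_n$ replaced by the density of $y_*+T$, uniformly in $b\ge0$. After this replacement, $J_n=L_n(y_*)+\EE\ell(T)$.

To compute $R_n$, shift $y$ to $y-v$ in \eqref{eq:a} and put $z=\cosh v-1$. We use the identities
\begin{gather*}
w_n(y-v)w_n(y+v)=e^{-L_n(y)}e^{-ze^y}\prod_i(1+2\omega_iz)^{-1/2},\\
\frac{1+be^y}2\Big(\frac1{1+be^{y-v}}+\frac1{1+be^{y+v}}\Big)=\frac{1+\eta z}{1+2\eta(1-\eta)z}.
\end{gather*}
They show that $a_n^+(v)=\EE[(1+\eta(T)z)\Psi(T,z)]$. Since $dv/\sinh v=dz/(z(z+2))$, we get $R_n=\EE\rho(T)$. The interchange of integrals is valid because $\rho_1$ and $\rho_2$ have nonnegative integrands and $\EE\rho_2(T)<\infty$ by \eqref{eq:outer1}. Thus
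\begin{equation}\label{eq:JR}
J_n+R_n=L_n(y_*)+\tfrac12+\tfrac12\log(2e^\gamma\nu)+Q+Q_1,\qquad Q_1=\EE\big[\rho(T)-\tfrac12\log(2e^\gamma\ell''(T))\big].
\end{equation}

Next write $c_n=n-n\log n+\frac12+\frac12\log(2e^\gamma n)+\epsilon_n$, so that
\[
\epsilon_n=n(\log n-\psi(n))-\tfrac12+\tfrac12\big(\psi(\tfrac{n+1}2)-\log\tfrac n2\big).
\]
The standard bounds $0<\log x-\psi(x)-\frac1{2x}<\frac1{12x^2}$ and $\log x<\psi(x+\frac12)<\log(x+\frac12)$ give $0\le\epsilon_n\le7/(12n)$. The asymptotic series for $\psi$ gives $\epsilon_n=1/(12n)+O(n^{-2})$. Also,
\[
L_n(y_*)=nt+\sum_i\log(1+\beta_it)-n\log(nt).
\]
By \eqref{eq:excess}, \eqref{eq:exact}, and \eqref{eq:JR}, it follows that $2(\Delta_0-\Delta)$ is a convex combination, over $b$, of the numbers $Q+Q_1-\epsilon_n$. Lemmas~\ref{lem:outer} and~\ref{lem:inner} give
\[
|Q+Q_1-\epsilon_n|\le\frac1{\nu-2}\Big(\frac{203}{48}+1+\frac7{12}\Big)<\frac6{\nu-2},
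\]
which proves \eqref{eq:closed1}.

For $3\le\nu\le18$, \eqref{eq:closed2} follows from \eqref{eq:closed1}, since $|\kappa|\le1$ and $0\le\zeta\le\frac14$. Let $\nu>18$. By \eqref{eq:k}, the first two derivatives in $x$ of the second term in \eqref{eq:inner} are $O(e^{|x|}/\nu)$. The moment bounds of Lemma~\ref{lem:outer} then allow us to replace $T$ by $0$ in that term, with an error $O(\nu^{-2})$ in expectation. They also give $\EE[\ell''(T)^{-2}]=O(\nu^{-2})$. Hence
\[
Q_1=\frac1\nu\Big(\frac14+\frac{\eta_0}2-\eta_0^2-\frac\zeta2\Big)+O(\nu^{-2}).
\]
When this is added to \eqref{eq:outer2}, the terms in $\eta_0$ cancel, so the weights of the convex combination play no role. Using $k'(0)=1-6\zeta-\kappa^2$, we obtain $Q+Q_1-\epsilon_n=2\Ec+O(\nu^{-2})$.
\end{proof}

The order $1/\nu$ in \eqref{eq:closed1} cannot be improved. If $n=2p$ and all $\beta_i\to\infty$, then $\nu\to p$, $\kappa\to1$, and $\zeta\to0$, so $\Ec\to1/(48p)$.

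We now turn to the learning requirement $K(\varepsilon)=\min\{K\ge2:\Delta(K)\le\varepsilon\}$. It is governed by the effective dimension $d_1$ and its companion $d_2$, defined by
\[
d_j=\sum_{i=1}^p\vartheta_i^{\,j},\qquad \vartheta_i=\frac{\lambda_i}{\lambda_i+\sigma^2}.
\]

\begin{theorem}\label{th:samples}
There is an absolute constant $C$ such that, whenever $d_1\ge1$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:samples}
\Big|K(\varepsilon)-\Big(\frac{d_1^2+d_2}{4\varepsilon}+d_2-\frac23d_1\Big)\Big|\le C .
\end{equation}
Moreover, $\Delta(K)\le\varepsilon$ for every $K\ge K(\varepsilon)$.
\end{theorem}

\begin{proof}
In distribution, $\Sm_{XX}$ is an average of $n$ independent, identically distributed rank-one matrices. An average of $n+1$ such matrices is the mean of its $n+1$ leave-one-out averages. Concavity of the log-determinant therefore shows that $\Delta(K)$ is nonincreasing, which gives the last claim.

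Put $\alpha=(d_1^2+d_2)/4$, $\xi=d_2-2d_1/3$, and $x=1-t$. Note that $d_2\le d_1$ and $|\xi|\le d_1$. Suppose that $n\ge C_0d_1$, where $C_0\ge4$ is a sufficiently large absolute constant. We have $\theta_i=\vartheta_i(1-x)/(1-\vartheta_ix)$, which lies between $\vartheta_i(1-x)$ and $\vartheta_i$. Hence \eqref{eq:t} gives
\[
x=\frac{d_1}n+O\Big(\frac{d_1^2}{n^2}\Big),\qquad n-\nu=d_2+O\Big(\frac{d_1^2}n\Big),\qquad\nu\ge\frac{3n}4\ge3 .
\]
Both $1-\kappa^2$ and $\zeta$ are $O(d_1/n)$, so
\[
\Ec=\frac{7(1-\kappa^2)-30\zeta}{48\nu}+\frac1{24}\Big(\frac1\nu-\frac1n\Big)=O\Big(\frac{d_1}{n^2}\Big).
\]
By \eqref{eq:closed2},
\begin{align*}
2\Delta&=-\sum_i\log(1-\vartheta_ix)+n\big(x+\log(1-x)\big)-\frac12\log\frac\nu n+O\Big(\frac{d_1}{n^2}\Big)\\
&=d_1x-\frac{nx^2}2+\frac{d_2x^2}2-\frac{nx^3}3+\frac{d_2}{2n}+O\Big(\frac{d_1^2}{n^2}+\frac{d_1^4}{n^3}\Big)\\
&=\frac{2\alpha}n+\frac{d_1^2\xi}{2n^2}+O\Big(\frac{d_1^2}{n^2}+\frac{d_1^4}{n^3}\Big).
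\end{align*}
The last step uses $d_1x-nx^2/2=d_1^2/(2n)-n(x-d_1/n)^2/2$. Since $d_2\xi=O(d_1^2)$ and $\alpha\ge d_1^2/4$, we get $\Delta=(\alpha/n)(1+\xi/n+O(1/n+d_1^2/n^2))$. For $C_0$ large enough this can be inverted:
\begin{equation}\label{eq:invert}
\frac\alpha\Delta=n-\xi+O\Big(1+\frac{d_1^2}n\Big).
\end{equation}

Let $n_0=\alpha/\varepsilon$, so that $d_1\le2\sqrt{n_0}$. Suppose first that $n_0\ge C_1$, a sufficiently large absolute constant. Every $n\in[n_0/2,2n_0]$ then satisfies $n\ge C_0d_1$ and $d_1^2/n\le8$. On this range, \eqref{eq:invert} reads $\alpha/\Delta=n-\xi+O(1)$. The condition $\Delta\le\varepsilon$ means $\alpha/\Delta\ge n_0$, and $|\xi|\le2\sqrt{n_0}$. Monotonicity now gives $K(\varepsilon)=n_0+\xi+O(1)$.

If $n_0<C_1$, then $n_0+\xi=O(1)$. In this case $\alpha/C_1<\varepsilon\le1$, and $K(\varepsilon)\le K(\alpha/C_1)=O(1)$ by the first case.
\end{proof}

We close this section by comparing with the bound of \cite[Theorem 1]{sun19}, which reads
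\[
G_n\ge\sum_{i=0}^{p-1}\psi(n-i)-p\log n+\min\sum_{i=1}^p\log(\beta_i+1/x_i).
\]
The minimum is over $x_i$ that sum to $p$ and lie between $(1-\sqrt{p/n})^2$ and $(1+\sqrt{p/n})^2+1/n$. The digamma terms are those of a complex Wishart matrix. For real data, each $\psi(n-i)$ should be $\psi(\frac{n-i}2)+\log2$; otherwise the inequality fails for $p=1$ and large $\beta_1$.

With either version, fix a system with $\lambda_1>\lambda_p$ and let $n\to\infty$. The point with $x_1=1-\sqrt{p/n}$, $x_p=1+\sqrt{p/n}$, and all other $x_i=1$ is feasible. The resulting upper bound on $\Delta(K)$ is therefore at least
\[
\frac12\Big(\frac1{1+\beta_p}-\frac1{1+\beta_1}\Big)\sqrt{\frac pn}-O(1/n),
\]
where the constant depends on the system. That bound thus decays no faster than $K^{-1/2}$. In contrast, $\Delta(K)$ and the upper bound in \eqref{eq:closed1} decay like $1/K$.

\section{Numerical Results}

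Table~\ref{tab} compares the closed forms with two cases in which $\Delta(K)$ has an independent classical expression, so that no simulation is involved. For $p=1$, $\beta_1=1$, and $K=11$, we have $G_n=e^5\sum_{j=1}^5E_j(5)$, where $E_j$ is the generalized exponential integral. When $n>p$ and all $\beta_i\to\infty$, the Bartlett decomposition gives
\[
\Delta(K)\to\frac12\sum_{i=0}^{p-1}\Big(\log\frac n2-\psi\Big(\frac{n-i}2\Big)\Big).
\]
We take $p=29$, the number of free phase angles in a 30-bus system.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\hline
$p$ & $\beta_i$ & $K$ & $\Delta$ & $\Delta_0$ & $\Delta_0-\Ec$\\
\hline
1 & 1 & 11 & 0.011805 & 0.012210 & 0.011782\\
29 & $\infty$ & 51 & 5.606891 & 5.608119 & 5.606968\\
29 & $\infty$ & 101 & 2.427042 & 2.427217 & 2.427046\\
29 & $\infty$ & 501 & 0.443806 & 0.443811 & 0.443806\\
\hline
\end{tabular}
\caption{Excess cost in nats and the closed forms of Theorem~\ref{th:closed}.}\label{tab}
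\end{table}

The errors are well below the guarantee \eqref{eq:closed1}, whose constant has not been optimized. The absolute constants in \eqref{eq:closed2} and \eqref{eq:samples} have not been computed. For the tolerance attained in the last row, the expression in \eqref{eq:samples} equals $499.7$, and the true requirement is $501$ samples.

\end{document}
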